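\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}

\begin{document}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\veps{\varepsilon}
\def\Op{\mathrm{Op}}
\def\Im{\mathrm{Im}\,}
\def\Re{\mathrm{Re}\,}
\def\PP{\mathcal{P}}
\def\NN{\mathcal{N}}

\title{Cauchy--Lorentz distribution of level curvatures\\
on a negatively curved surface\\ with a weak random barrier along its mirror line}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the Laplacian on a fixed compact oriented surface of negative
curvature made of two mirror-image halves, perturbed by a fixed smooth
potential which breaks the symmetry. The only randomness is the strength of
a thin barrier on the mirror line, which respects the symmetry and does not
move the odd levels. We prove that, for a set of odd levels of density one,
the symmetry-breaking part of the rescaled curvature has a limit
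distribution at high energy. When the barrier is subsequently made
classically transparent, this distribution becomes the Cauchy--Lorentz law,
with a width given by a classical correlation function. For a barrier with
random stiffness and random mass, the same double limit yields, in
probability, the curvature histogram of the odd levels of a single sample.
As in the random matrix model of Erg\"un and Fyodorov, it is the convolution
of the Cauchy--Lorentz law with the histogram of the symmetry-preserving
part, which we do not identify. We also prove that at high energy the
barrier-averaged density of even levels around any odd level is flat on
arbitrarily small scales.
\end{abstract}

\maketitle

%************************************************************
\section{Introduction}
\label{sec:intro}

The levels of a quantum system with chaotic classical motion are believed to
fluctuate like the eigenvalues of a large random matrix \cite{BGS}. For a
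given Hamiltonian little of this picture has been proved. Quantum ergodicity
\cite{QE} controls diagonal matrix elements, and its extensions \cite{Zel}
control sums of off-diagonal ones over windows containing many levels.
Random matrix formulas have been confirmed for smooth level statistics of
random surfaces \cite{Rudnick} and of randomly perturbed Anosov systems
\cite{Moy}, again on scales far above the mean spacing. The obstacle is that
classical dynamics describes a wave for times logarithmic in the wave
number, while single levels are resolved only after a time growing as a
power of it.

The curvature of a level with respect to an external parameter does resolve
single levels, because each neighbour enters with the inverse of its
distance. The tail of its distribution was related to level repulsion by
Gaspard {\it et al.} \cite{Gasp}. For the Gaussian ensembles the whole
distribution was proposed by Zakrzewski and Delande \cite{ZD} and derived by
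von Oppen and by Fyodorov and Sommers \cite{vOFS}.

Measurements on quartz blocks \cite{quartz} raised the question of how a
geometric symmetry changes this distribution \cite{Hussein}. Erg\"un and
Fyodorov \cite{EF} represented two symmetry classes by independent Gaussian
matrices and the perturbation by another Gaussian matrix. They found that
the symmetry-breaking part of the curvature has a Cauchy--Lorentz
distribution, which enters the full answer by convolution. They also
explained it heuristically by self-averaging of the level density. A
rigorous and general form of this mechanism is due to Aizenman and Warzel
\cite{AW}, and an earlier instance concerns star graphs \cite{KMW}.

In these results the resolvent is evaluated at an energy chosen
independently of its poles and residues. In an actual symmetric system,
however, both classes come from one operator. The energy is one of its
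eigenvalues, and the residues depend on the corresponding eigenfunction.
Even the absence of correlations between the classes rests on periodic-orbit
arguments \cite{sym}. As far as we know, no limiting curvature distribution
has been derived rigorously from a given chaotic flow.

In the present paper we obtain the Cauchy--Lorentz law for any compact
oriented negatively curved surface which a mirror symmetry divides into two
halves, and for any smooth potential with a non-zero odd part $b$. The
matrix ensemble is replaced by one random number, the strength $2k\tau$ of a
$\delta$-barrier on the mirror line, $k$ being the wave number. Let
$\tau=\gamma s$, where $s$ has an arbitrary probability density. For a set
of odd levels of density one, in the limit $k\to\infty$ followed by
$\gamma\to0$, the symmetry-breaking part $\kappa$ of the rescaled curvature
is distributed as
\be\label{main}
\PP(\kappa)=\frac1\pi\,\frac{\Gamma}{\kappa^2+\Gamma^2},\qquad
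\Gamma=\int_0^\infty\langle b\cdot b\circ\Phi^t\rangle\,dt>0 .
\ee
Here $\Phi^t$ is the geodesic flow without any barrier. This is
Theorem~\ref{th:weak}, and Theorem~\ref{th:finite} gives the limit before
$\gamma\to0$. If the barrier also has a random mass, the law and the
convolution formula of \cite{EF} hold for the histogram of the odd levels of
a typical single sample (Theorem~\ref{th:sample}). Finally, at high energy
the barrier-averaged pair correlation between even and odd levels is flat
(Theorem~\ref{th:pair}). We do not prove the Zakrzewski--Delande law, and we
make no claim for a barrier that is exactly absent.

Averaging over parameters with no classical effect was advocated by
Zirnbauer \cite{Zirn}. Replacing a Lorentzian average by a complex value of
the parameter is an old device \cite{Lloyd,AW}. Our contribution is to
evaluate the result at a real energy, for the true eigenfunctions of a
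chaotic system. We first bound the resolvent for a complex barrier, using a
theorem of Dyatlov, Jin and Nonnenmacher \cite{DJN}. This makes times of
order $\log\log k$ sufficient, so that the problem becomes classical. We
then remove the barrier from the classical problem.

%************************************************************
\section{General relations}
\label{sec:general}

The following assumptions hold throughout. $M$ is a compact connected
oriented smooth surface of strictly negative curvature, without boundary.
It has an isometric involution $R$ whose fixed set $\Sigma$ is a finite
union of closed geodesics, cutting $M$ into two halves $\Omega$ and
$R\Omega$. Two copies of a hyperbolic pair of pants glued along the boundary
give an example. The Hamiltonian, defined by its quadratic form, is
\be\label{model}
{\cal H}(\veps)=-\Delta+\alpha\,\delta_\Sigma+\veps\,(V+b),
\ee
where $V$ and $b$ are real and smooth, $V$ is even under $R$, and
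$b\not\equiv0$ is odd.

The odd and even eigenfunctions of $-\Delta$ are the Dirichlet and Neumann
eigenfunctions of $\Omega$. We take those of each parity real and
orthonormal in $L^2(\Omega)$, and keep the same letter for their extensions
to $M$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$,
and $\|\cdot\|_\Sigma$ to $L^2(\Sigma)$. Positive constants $C,c$ may change
from line to line.

Odd functions do not feel the barrier. On even functions it imposes the
condition $\partial_\nu u+\frac\alpha2u=0$, with $\nu$ the outer normal of
$\Omega$. We call the resulting operator on $\Omega$ $\hat H_\alpha$, and
put
\[
G(k,\tau)=(k^2-\hat H_{2k\tau})^{-1}.
\]
Let $\phi_n$ be the odd eigenfunctions and $k_n^2$ their eigenvalues, and
write $\alpha=2k_n\tau$. As in \cite{EF}, the curvature is the second order
perturbation sum
\be\label{curv}
{\cal C}_n=\sum_{k_m\ne k_n}\frac{(\phi_m,V\phi_n)^2}{k_n^2-k_m^2}
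+\bigl(b\phi_n,G(k_n,\tau)\,b\phi_n\bigr).
\ee
For a simple level this is the coefficient of $\veps^2$ in the eigenvalue.
The spectrum is simple for a generic symmetric metric \cite{MS}. For a
multiple level we take Eq.~(\ref{curv}) as the definition, in any fixed
basis. We rescale the two terms as
\be\label{kappa}
\kappa_n=2k_n{\cal C}_n=\kappa_n^{d}+F_n(\tau),
\ee
where the symmetry-preserving part $\kappa_n^d$ does not depend on $\tau$.

If $\Im\tau\ne0$, Green's formula shows that an eigenfunction of $\hat
H_{2k\tau}$ with a real eigenvalue has zero Cauchy data on $\Sigma$, and so
vanishes. By the analytic Fredholm theorem $G$ is therefore meromorphic in
$\tau$, with real poles only. Green's formula also gives
\be\label{optical}
\Im(v,Gv)=k\,\Im\tau\,\|Gv\|_\Sigma^2 .
\ee
Thus $F_n$ is real on the real axis and $\Im F_n\ge0$ above it.

Denote by $\PP_z$ the Cauchy--Lorentz law with centre $\Re z$ and width $\Im
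z\ge0$, which is a point mass if $z$ is real. For $x\ge0$ its characteristic
function is $e^{ixz}$. Poisson's formula for the bounded analytic function
$e^{ixF_n}$ reads
\be\label{poisson}
\int e^{ixF_n(\tau)}\,\PP_{\tau_0}(d\tau)=e^{ixF_n(\tau_0)},\qquad
x\ge0,\quad\Im\tau_0>0 .
\ee
For a Lorentzian $\tau$ the law of $F_n$ is therefore exactly
$\PP_{F_n(\tau_0)}$. So far the centre and the width might vary arbitrarily
from level to level. Our task is to show that they do not, and to compute
them.

Other distributions of $\tau$ are covered by the following principle.

\smallskip\noindent
(P) {\it If functions analytic and bounded by one in the upper half-plane
converge on a set with an accumulation point there, then they converge in
the whole half-plane. Their boundary values converge to those of the limit
when integrated against any $p\in L^1(\mathbb R)$.}

\smallskip\noindent
The first statement is Vitali's theorem. The second holds because the
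Poisson kernels span a dense subspace of $L^1$.

We now collect the classical input. Let $Z$ be the unit cotangent bundle of
$M$, $\Phi^t$ the geodesic flow and $X$ its generator. Averages
$\langle\cdot\rangle$ and norms $\|\cdot\|_q$ refer to the normalized
Liouville measure. The flow is Anosov, and we use three known facts.
\begin{enumerate}
\item[(i)] Correlations of smooth functions decay exponentially \cite{mix},
so the integral $\Gamma$ in Eq.~(\ref{main}) converges. It vanishes only if
$b$ has zero integral over every closed geodesic \cite{Ratner}. For a
function on $M$ this forces $b\equiv0$ \cite{GK}. Hence $\Gamma>0$.
\item[(ii)] $\|\int_0^tb\circ\Phi^s\,ds\|_q\le C_q\sqrt t$ for all
$q<\infty$ \cite{MT}.
\item[(iii)] The set on which the average of a continuous function over the
time interval $[0,t]$ differs from its mean by a given amount has measure
exponentially small in $t$ \cite{Kifer}.
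\end{enumerate}

The covectors tangent to $\Sigma$ form an invariant set ${\cal T}\subset Z$,
made of finitely many closed orbits. Any other orbit meets $\Sigma$
transversally, at times $0<t_1<t_2<\dots$. By uniqueness of short geodesics,
successive crossings are separated by at least some fixed $t_*>0$. Let
$\eta_j\in(0,1]$ be the absolute value of the normal velocity at $t_j$. The
flux measure $\sigma$ on the set of crossings is defined by
\be\label{flux}
\Bigl\langle\sum_{0<t_j\le L}g(\Phi^{t_j}z)\Bigr\rangle=L\int g\,d\sigma .
\ee
Its density with respect to arc length and direction angle is proportional
to $\eta$.

Let $n_t$ count the crossings before time $t$ with $\eta\ge1/2$. Apply (iii)
to a bump function supported in a short flow box over such crossings. Its
integral over $[0,t]$ is at most $C(n_t+1)$, so
\be\label{escape}
\mathrm{meas}\,\{n_t<ct\}\le Ce^{-ct}.
\ee

%************************************************************
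\section{Complex barrier: $\Im\tau>0$}
\label{sec:resolvent}

Put $h=1/k$ and $P=-h^2\Delta-1$. We are going to show that for fixed $\tau$
with $\Im\tau>0$, all large $k$ and all $u\in C^\infty(\overline\Omega)$,
\be\label{res}
\|u\|\le C\log^2k\,\Bigl(h^{-1}\|Pu\|+\|(h\partial_\nu+\tau)u\|_\Sigma\Bigr).
\ee

The difficulty comes from the geodesics which never cross the barrier. They
are controlled by Theorem~2 of \cite{DJN}. It states that if $a_*\in
C_c^\infty(T^*M)$ does not vanish identically on $Z$, then for small $h$ and
all $U\in H^2(M)$
\be\label{djn}
\|U\|_{L^2(M)}\le C\|\Op_h(a_*)U\|_{L^2(M)}
+C\,\frac{\log k}{h}\,\|PU\|_{L^2(M)} .
\ee
Here $\Op_h$ is semiclassical quantization \cite{Zworski}. We first turn
this into the boundary estimate
\be\label{obs}
\|u\|\le C\NN\log k,\qquad
\NN=h^{-1}\|Pu\|+\|u\|_\Sigma+\|h\partial_\nu u\|_\Sigma .
\ee
Note that $\|h\nabla u\|\le C(\|u\|+\NN)$ by Green's formula.

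Near one component of $\Sigma$ the metric is $dy^2+J^2d\theta^2$, where
$y\in[0,y_0]$ is the distance to $\Sigma$. We have $J\ge1$, with $J=1$ and
$J_y=0$ on $\Sigma$. Writing primes for $y$-derivatives, the function
$v=J^{1/2}u$ satisfies
\[
h^2v''+Lv=\varrho,\qquad L=1+h^2\partial_\theta J^{-2}\partial_\theta,\qquad
\|\varrho\|_{L^2(dy\,d\theta)}\le\|Pu\|+Ch^2\|u\| .
\]
Let $m(s)=\exp[-1/(\frac14-s)]$ for $s<\frac14$ and $m(s)=0$ otherwise. Its
derivative obeys $\dot m\le-m$ for $s\ge0$. Set
$Q=m(-h^2\partial_\theta^2+\Lambda y)$ with a large constant $\Lambda$, so
that $Q=0$ at $y=y_0$. With scalar products in $L^2(d\theta)$, define
\[
{\cal E}(y)=(hv',Q\,hv')_\theta+\Re(v,QLv)_\theta .
\]
Differentiating and using the equation, we get
\[
{\cal E}'=(hv',Q'hv')_\theta+\Re(v,(QL)'v)_\theta
+\frac1h\Re(hv',[L,Q]v)_\theta+\frac2h\Re(hv',Q\varrho)_\theta .
\]

The first three terms are a quadratic form in the pair $(v,hv')$ with a
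$2\times2$ symbol. Let $\ell$ be the symbol of $L$, which is at least $3/4$
on the support of $m$. The diagonal entries are $\Lambda\dot m\ell+m\ell'$
and $\Lambda\dot m$. The off-diagonal ones are bounded by $C|\dot m|$, with
$C$ independent of $\Lambda$. For large $\Lambda$ the matrix is therefore at
most $-m$ times the identity. We apply the sharp G\aa rding inequality for
systems, integrate over $y$, and use $|{\cal E}(0)|\le C\NN^2$. This gives
\[
\int(v,Qv)_\theta\,dy\le C\bigl(\NN^2+\NN\|u\|+h\|u\|^2\bigr).
\]
Choose $a_*$ as in Eq.~(\ref{djn}), supported where $y>0$ and the symbol of
$Q$ is positive. Then $Q$ is elliptic on this support, and $Q^2\le Q$. With
$u$ extended by zero, it follows that
\be\label{local}
\|\Op_h(a_*)u\|_{L^2(M)}^2\le C\bigl(\NN^2+\NN\|u\|+h\|u\|^2\bigr).
\ee

Next we remove the boundary values of $u$. Let $u_1$ solve $(P-ih)u_1=0$ in
$\Omega$ with $u_1=u$ on $\Sigma$. We claim that
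\be\label{lift}
\|u_1\|\le C\|u\|_\Sigma .
\ee
To see this, solve $(P+ih)u_2=u_1$ with $u_2=0$ on $\Sigma$. The spectral
theorem gives $\|Pu_2\|\le\|u_1\|$ and $\|u_2\|+\|h\nabla u_2\|\le
Ch^{-1}\|u_1\|$. Rellich's identity, for a vector field equal to $\nu$ on
$\Sigma$, then gives
\[
\|h\partial_\nu u_2\|_\Sigma^2\le
C\bigl(\|u_2\|^2+\|h\nabla u_2\|^2+h^{-1}\|Pu_2\|\,\|h\nabla u_2\|\bigr)
\le Ch^{-2}\|u_1\|^2 .
\]
By Green's formula $\|u_1\|^2\le h\|u\|_\Sigma\|h\partial_\nu u_2\|_\Sigma$,
which proves Eq.~(\ref{lift}).

The odd extension $U$ of $u-u_1$ belongs to $H^2(M)$, and
$\|PU\|_{L^2(M)}\le Ch\NN$. Inserting it into Eq.~(\ref{djn}) and using
Eqs.~(\ref{local}) and (\ref{lift}), we find
\[
\|u\|\le C\NN\log k+C(\NN\|u\|)^{1/2}+Ch^{1/2}\|u\| ,
\]
and Eq.~(\ref{obs}) follows.

Finally let $g=(h\partial_\nu+\tau)u$ on $\Sigma$. The imaginary part of
$(u,Pu)$ yields
\be\label{absorb}
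\Im\tau\,\|u\|_\Sigma^2\le h^{-1}\|Pu\|\,\|u\|+\|g\|_\Sigma\|u\|_\Sigma .
\ee
Hence $\NN\le C[h^{-1}\|Pu\|+\|g\|_\Sigma+(h^{-1}\|Pu\|\,\|u\|)^{1/2}]$.
Substituting this into Eq.~(\ref{obs}), we arrive at Eq.~(\ref{res}).

%************************************************************
\section{High energies: $k\to\infty$}
\label{sec:semi}

We keep $\tau$ fixed, with $\Im\tau>0$, and evaluate $F_n$. For later use
the calculation is done in slightly greater generality. The real smooth
function $b$ may be odd or even, and $\phi_n$ runs over the eigenfunctions
of either one parity. Put $\varsigma=1$ if $b\phi_n$ is even and
$\varsigma=-1$ if it is odd. We also allow a real detuning $\omega$:
\[
F_n(\tau,\omega)=2k\bigl(b\phi_n,G(k,\tau)\,b\phi_n\bigr),\qquad
k=k_n+\omega .
\]

Each classical orbit is given the weight
\be\label{weight}
W_t=\prod_{0<t_j<t}r(\eta_j),\qquad
r(\eta)=\varsigma\,\frac{\eta+i\tau}{\eta-i\tau}.
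\ee
We have $|r|\le1$, and $|r|\le1-c$ for $\eta\ge1/2$. By Eq.~(\ref{escape}),
$\|W_t\|_2\le Ce^{-ct}$, locally uniformly in $\tau$. We may therefore
define
\be\label{f}
a=\int_0^\infty e^{-i\omega t}\,W_t\;b\circ\Phi^t\,dt,\qquad
f(\tau,\omega)=i\langle b\,a\rangle ,
\ee
and $f$ is analytic in $\tau$. Our goal is to prove that for each fixed $D$
\be\label{key}
\sum_{|k_n-K|\le D}\ \sup_{|\omega|\le D}
\bigl|F_n(\tau,\omega)-f(\tau,\omega)\bigr|^2=o(K),\qquad K\to\infty .
\ee
The sum has $O(K)$ terms.

\medskip\noindent{\it A smooth classical solution.}
Between crossings $(X-i\omega)a=-b$. The values just before and just after a
crossing satisfy $a_-=ra_+$. Moreover $a$ has the same parity as $b$. Let
$Z_\Omega$ be the part of $Z$ over $\overline\Omega$. For an outgoing
covector on its boundary and the reflected incoming one, the jump relation
becomes
\be\label{bc}
(\tau+i\eta)\,a(\xi_{\rm out})\pm(\tau-i\eta)\,a(\xi_{\rm in})=0,
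\ee
where $\pm$ is the parity of $\phi_n$.

Take a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on
$[2,\infty)$. Let $d$ be the distance to ${\cal T}$ in an $R$-invariant
metric on $Z$. For large $T$ set $\zeta=1-\chi(e^{2T}d^2)$ and
\[
a_T=\zeta\int_0^\infty\chi(t-T)\,e^{-i\omega t}\,W_t\;b\circ\Phi^t\,dt .
\]
This function still satisfies Eq.~(\ref{bc}). Since ${\cal T}$ is invariant,
$X\zeta$ is bounded uniformly in $T$, and $\zeta=1$ outside a set of measure
$O(e^{-2T})$. Between crossings
\[
(X-i\omega)a_T+b=(1-\zeta)b+\int_0^\infty
\bigl[(X\zeta)\chi(t-T)-\zeta\dot\chi(t-T)\bigr]e^{-i\omega t}\,W_t\;
b\circ\Phi^t\,dt .
\]
It follows that
\be\label{approx}
\|a_T-a\|_2+\|(X-i\omega)a_T+b\|_2\le Ce^{-cT}.
\ee

On the support of $\zeta$, invariance of ${\cal T}$ gives $d\circ\Phi^t\ge
e^{-CT}$ for $0\le t\le T+2$. All the relevant crossings, at most $CT$ in
number, thus have $\eta_j\ge e^{-CT}$. By the implicit function theorem
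$t_j$ and $\eta_j$ are locally smooth, with $N$th derivatives bounded by
$e^{C_NT}$. Splitting the integral at the times $t_j$, we see that $a_T$ is
smooth on $Z_\Omega$ up to the boundary. A fixed linear extension operator
\cite{Seeley} turns $a_T|_{Z_\Omega}$ into $A_T\in C^\infty(Z)$ with
\be\label{CN}
|A_T|_N\le e^{C_NT},
\ee
where $|\cdot|_N$ is the $C^N$ norm. The bounds (\ref{approx}) and
(\ref{CN}) are uniform in $|\omega|\le D$. They also hold for the first
derivatives in $\omega$ of the functions involved.

\medskip\noindent{\it The corresponding wave.}
For $A\in C^\infty(Z)$ let $\Op(A)$ be a classical pseudodifferential
operator of order zero with principal symbol $A$, depending linearly and
continuously on $A$. Remainders in the symbolic calculus are then bounded by
$|A|_N$ for a fixed large $N$.

With $h=1/k$ we have $F_n=i(b\phi_n,u)$, where
\[
Pu=2ih\,b\phi_n\quad\mbox{in }\Omega,\qquad
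(h\partial_\nu+\tau)u=0\quad\mbox{on }\Sigma .
\]
We compare $u$ with $\Op(A_T)\phi_n$. Up to an operator of order zero,
$[-\Delta,\Op(A)]$ equals $-2i\,\Op(XA)\sqrt{-\Delta}$. Also
$P\phi_n=(-2\omega h+\omega^2h^2)\phi_n$. Therefore, in $L^2$,
\[
P\,\Op(A_T)\phi_n=-2ih\,\Op\bigl((X-i\omega)A_T\bigr)\phi_n+O(h^2|A_T|_N).
\]

To check the boundary condition, extend $y$ as a signed distance and
$\partial_\nu$ as $-\partial_y$. Near $\Sigma$ the function
$(h\partial_\nu+\tau)\Op(A_T)\phi_n$ equals $\Op(B)\phi_n$ plus a remainder,
where $B=(i\xi_\nu+\tau)A_T$. Its trace on $\Sigma$ is the trace of its even
part, whose symbol is $\frac12(B\pm B\circ R)$. By Eq.~(\ref{bc}) this
symbol vanishes at $y=0$. It thus has the form $yB_1$, and
$y\,\Op(B_1)\phi_n$ has zero trace. Each remainder in these steps is
$O(h|A_T|_N)$ in $L^2$ and $O(|A_T|_N)$ in $H^1$. Its trace is therefore
$O(h^{1/2}|A_T|_N)$ in $L^2(\Sigma)$.

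Now Eq.~(\ref{res}) applies to the difference and gives
\be\label{error}
\|u-\Op(A_T)\phi_n\|\le C\log^2k\,
\Bigl(\|\Op(e_T)\phi_n\|+h^{1/2}e^{CT}\Bigr),\qquad e_T=(X-i\omega)A_T+b .
\ee

\medskip\noindent{\it Summation over levels.}
We use the smoothed local Weyl law \cite{Weyl}. Let $\psi\ge0$ be a Schwartz
function whose Fourier transform is supported close to zero, and let $\hat
B$ be a classical operator of order zero with principal symbol $B$. Summing
over both parities,
\[
\sum_n\psi(k_n-K)(\phi_n,\hat B\phi_n)_{L^2(M)}=c_\psi K\langle B\rangle+O(1),
\]
with an error bounded by a seminorm of $\hat B$. For $\hat
B=\Op(A)^*\Op(A)$ this implies
\be\label{weyl}
\sum_{|k_n-K|\le D}\|\Op(A)\phi_n\|^2_{L^2(M)}\le CK\|A\|_2^2+C|A|_N^2 .
\ee

We need two consequences. By Egorov's theorem a fixed symbol may be replaced
by its time average in a diagonal matrix element. Eq.~(\ref{weyl}) and the
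ergodic theorem then give quantum ergodicity in the form
\be\label{qe}
\sum_{|k_n-K|\le D}\bigl|(\phi_n,\Op(A)\phi_n)_{L^2(M)}
-2\langle A\rangle\bigr|^2=o(K),
\ee
the factor $2$ being the squared norm of $\phi_n$ on $M$. Next, multiply $A$
by a cutoff equal to $1$ on $\Omega$ and to $0$ beyond the distance
$K^{-1/(2N+1)}$ from it. Then Eq.~(\ref{weyl}) gives
\be\label{weyl2}
\sum_{|k_n-K|\le D}\|\Op(A)\phi_n\|^2\le
CK\|A\|_{L^2(Z_\Omega)}^2+CK^{1-c}|A|_N^2 .
\ee
If $A$ depends on $\omega$, Sobolev's inequality on $[-D,D]$ lets us put
$\sup_\omega$ inside the sum. The right-hand side is then integrated over
$\omega$ and taken for both $A$ and $\partial_\omega A$.

Choose $T=C_0\log\log K$, with $C_0$ so large that $e^{-cT}\log^2K\to0$ for
the constant $c$ of Eq.~(\ref{approx}). All the norms (\ref{CN}) are then
bounded by powers of $\log K$. By Eqs.~(\ref{approx}), (\ref{error}) and
(\ref{weyl2}), replacing $u$ by $\Op(A_T)\phi_n$ in $F_n$ produces errors
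whose squares sum to $o(K)$.

Given $\delta>0$, choose a finite-dimensional space of smooth functions
supported in the interior of $Z_\Omega$, and let $A^\circ$ be the orthogonal
projection of $a$ onto it. By compactness we can arrange that $a-A^\circ$
and its $\omega$-derivative have norm below $\delta$ in $L^2(Z_\Omega)$ for
all $|\omega|\le D$. Replacing $A_T$ by $A^\circ$ costs $C\delta^2K+o(K)$,
by Eq.~(\ref{weyl2}). By Eq.~(\ref{qe}) the elements
$(b\phi_n,\Op(A^\circ)\phi_n)$ may then be replaced by $2\langle
bA^\circ\rangle$. Since $ba$ is even, this number is $\langle
ba\rangle+O(\delta)$. As $\delta$ is arbitrary, Eq.~(\ref{key}) is proved.

\medskip
We return to odd $b$ and odd $\phi_n$, and write $f(\tau)=f(\tau,0)$.
Summing Eq.~(\ref{key}) over windows shows that $F_n(\tau)\to f(\tau)$ in
mean square over the levels. A diagonal argument gives one set of levels of
density one along which $F_n\to f$ on a countable dense subset of the
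half-plane. Applying (P) to $e^{ixF_n}$, and then L\'evy's continuity
theorem, we arrive at the distribution for a barrier of finite strength.

\begin{theorem}\label{th:finite}
Under the assumptions of Sec.~\ref{sec:general} there is a set ${\cal S}$ of
odd levels, of density one, with the following property. Let $\tau$ have any
probability density $p$ on $\mathbb R$. As $n\to\infty$ in ${\cal S}$, the
law of $F_n(\tau)$ converges weakly to
\[
\int\PP_{f(\tau+i0)}\;p(\tau)\,d\tau,\qquad
f(\tau)=i\int_0^\infty\Bigl\langle b\cdot b\circ\Phi^t
\prod_{0<t_j<t}\frac{\eta_j+i\tau}{\eta_j-i\tau}\Bigr\rangle dt .
\]
If $\tau$ has the law $\PP_{\tau_0}$ with $\Im\tau_0>0$, the limit is
$\PP_{f(\tau_0)}$.
\end{theorem}

%************************************************************
\section{Weak barrier: $\tau\to0$}
\label{sec:weak}

A real barrier reflects a ray with probability $\tau^2/(\eta^2+\tau^2)$, so
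it disappears from the classical problem as $\tau\to0$. We are going to show
that
\be\label{limit}
f(i\gamma)\to i\Gamma,\qquad\gamma\downarrow0 .
\ee
This needs an argument, since times up to $1/\gamma$ enter Eq.~(\ref{f}) and
nearly tangent rays are reflected strongly.

Now $r=(\eta-\gamma)/(\eta+\gamma)$. We use only the following properties:
\be\label{props}
-1\le r\le1,\qquad r\ge0\ \mbox{ for }\eta\ge\gamma,\qquad
1-r\le\frac{2\gamma}{\eta},\qquad\frac{1-r}{\gamma}\to w(\eta).
\ee
The last limit is uniform on each interval $[\delta,1]$, and $w$ is
continuous and positive. Here $w=2/\eta$. The number $\bar w=\int
w\,d\sigma$ is finite. All constants below are independent of $\gamma$.

We compare the real function $a$ of Eq.~(\ref{f}), taken at $\omega=0$, with
\[
a_0=\int_0^\infty e^{-\bar w\gamma t}\,b\circ\Phi^{-t}\,dt,\qquad
Xa_0=b-\bar w\gamma a_0 .
\]
By (i), $\langle ba_0\rangle\to\Gamma$. Eq.~(\ref{escape}) gives
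$\|W_t\|_q\le C_qe^{-c_q\gamma t}$. Together with (ii) and an integration by
parts in $a_0$, this shows that
\be\label{apriori}
\|a\|_q\le C_q\gamma^{-1},\qquad\|a_0\|_q\le C_q\gamma^{-1/2},\qquad q<\infty .
\ee
Both functions have bounded derivatives along the flow between crossings,
and crossings are at least $t_*$ apart. Hence $\|a_+\|_{L^q(\sigma)}\le
C(1+\|a\|_q)$, and likewise for $a_0$.

For a function $Y$ which is piecewise smooth along orbits, invariance of the
measure gives $\langle XY\rangle+\int(Y_+-Y_-)\,d\sigma=0$, provided all
terms are integrable. Put $I=\langle ba\rangle$, so that $f(i\gamma)=iI$.
The choices $Y=a^2$ and $Y=aa_0$ give
\be\label{id1}
2I=\int(1-r^2)\,a_+^2\,d\sigma ,
\ee
\be\label{id2}
I-\langle ba_0\rangle=\bar w\gamma\langle aa_0\rangle
-\int(1-r)\,a_+a_0\,d\sigma .
\ee
In particular $I\ge0$. We show that the right-hand side of Eq.~(\ref{id2})
is $o(\sqrt{1+I})$.

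Consider first the nearly tangent crossings. The set $\eta<\gamma$ has
$\sigma$-measure $O(\gamma^2)$. H\"older's inequality with exponents
$16,16,8/7$ and Eq.~(\ref{apriori}) bound its contribution by
$C\gamma^{1/4}$. For $\eta\ge\gamma$ we have $1-r\le1-r^2$. We use the
Cauchy--Schwarz inequality, Eq.~(\ref{id1}) and the bound
\[
\int_{\eta\le\delta}\frac{\gamma a_0^2}{\eta}\,d\sigma\le
\gamma\|a_0\|_{L^6(\sigma)}^2
\Bigl(\int_{\eta\le\delta}\eta^{-3/2}d\sigma\Bigr)^{2/3}\le C\delta^{1/3}.
\]
The result, for $0<\delta\le1$, is
\be\label{graze}
\int_{\eta\le\delta}(1-r)\,|a_+a_0|\,d\sigma\le
C\gamma^{1/4}+C\delta^{1/6}\sqrt I .
\ee

Next we improve the bound on $a$. Let $t^\circ(z)$ be the time of the first
crossing with $\eta\ge1/2$. It has an exponential tail by
Eq.~(\ref{escape}), and
\[
|a(z)|\le Ct^\circ+|a_+(\Phi^{t^\circ}z)| .
\]
By Eqs.~(\ref{flux}) and (\ref{id1}), the square of the last term integrates
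over each set $\{j-1<t^\circ\le j\}$ to at most
$\int_{\eta\ge1/2}a_+^2\,d\sigma\le CI/\gamma$. Applying H\"older's
inequality on each of these sets and summing over $j$, we get
\be\label{better}
\|a\|_{3/2}\le C\gamma^{-1/2}\sqrt{1+I}.
\ee

Now set $Y=\gamma aa_0/\sqrt{1+I}$. By Eqs.~(\ref{apriori}) and
(\ref{better}), $\|Y\|_{4/3}$ and $\int|Y_+|\,d\sigma$ are bounded. The same
estimates, with Eq.~(\ref{graze}) at $\delta=1$, show that the mean
variation of $Y$ per unit time is small:
\[
\langle|XY|\rangle+\int|Y_+-Y_-|\,d\sigma\le C\sqrt\gamma .
\]
Let $w_\delta$ equal $w$ for $\eta>\delta$ and $0$ otherwise. In
Eq.~(\ref{flux}) with $g=w_\delta Y_+$ we can then replace
$Y_+(\Phi^{t_j}z)$ by $Y(z)$. For a fixed integer $L$ this gives
\[
\int w_\delta Y_+\,d\sigma=
\Bigl\langle Y\cdot\frac1L\sum_{0<t_j\le L}w_\delta(\eta_j)\Bigr\rangle
+O_{L,\delta}(\sqrt\gamma).
\]
The factor multiplying $Y$ does not depend on $\gamma$. By the ergodic
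theorem it tends to $\int w_\delta\,d\sigma=\bar w-O(\delta)$ in $L^4$ as
$L\to\infty$. Hence $\int w_\delta Y_+\,d\sigma=\bar w\langle
Y\rangle+O(\delta)+o(1)$ as $\gamma\to0$.

Inserting this and Eq.~(\ref{graze}) into Eq.~(\ref{id2}), we obtain
\[
\limsup_{\gamma\to0}\frac{|I-\Gamma|}{\sqrt{1+I}}\le C\delta^{1/6}
\]
for every $\delta$. This proves Eq.~(\ref{limit}).

For $x\ge0$ the functions $s\mapsto e^{ixf(\gamma s)}$ are bounded by one in
the upper half-plane, and tend to $e^{-x\Gamma}$ on the imaginary axis.
Principle (P) and Theorem~\ref{th:finite} now give the law announced in
Eq.~(\ref{main}).

\begin{theorem}\label{th:weak}
Under the assumptions of Sec.~\ref{sec:general}, let $\tau=\gamma s$, where
$s$ has any probability density on $\mathbb R$. Let first $n\to\infty$ in
${\cal S}$, and then $\gamma\downarrow0$. The law of the symmetry-breaking
part $F_n(\tau)$ of the rescaled curvature converges weakly to the centred
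Cauchy--Lorentz law $\PP_{i\Gamma}$, where
$\Gamma=\int_0^\infty\langle b\cdot b\circ\Phi^t\rangle\,dt>0$.
\end{theorem}

The even levels are treated with the dual barrier. Cut $M$ along $\Sigma$
and join the halves by springs, adding $\frac12k\tau$ times the squared
$L^2(\Sigma)$ norm of the jump of $u$ to the quadratic form. Now even
functions are unaffected, odd ones are governed by $\hat H_{2k\tau}$, and
the original surface corresponds to $\tau=\infty$. Eq.~(\ref{key}) applies
with $\varsigma=-1$. At $\tau=i/\gamma$ the weight is
$r=(1-\gamma\eta)/(1+\gamma\eta)$, which satisfies Eq.~(\ref{props}) with
$w=2\eta$. Theorem~\ref{th:weak} therefore holds for a set of even levels of
density one, with this barrier and $\tau=-1/(\gamma s)$.

%************************************************************
\section{Further Results and Discussions}
\label{sec:disc}

An experiment collects the curvatures of many levels of one sample. To
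describe such a histogram we return to the barrier of Eq.~(\ref{model}) and
give it a mass $\mu$ per unit length, like a rib attached to a membrane. The
eigenvalue problem becomes ${\cal H}(\veps)u=k^2(1+\mu\delta_\Sigma)u$. The
odd levels at $\veps=0$ are unchanged, and Eq.~(\ref{curv}) holds with
$\alpha-\mu k_n^2$ in place of $\alpha$.

Consider the $N(K)$ odd levels with $k_n\le K$, and take
\be\label{rib}
\alpha=2\gamma Ks_1,\qquad\mu=2\gamma s_2/K ,
\ee
where $(s_1,s_2)$ has any probability density on $\mathbb R\times(0,\infty)$.
The $n$th level then sees $\tau=\gamma S_n$, where
\[
S_n=s_1/x_n-s_2x_n,\qquad x_n=k_n/K .
\]
For a real bounded Lipschitz function $g$, define the uniformly bounded
functions
\[
g_n(s)=g\bigl(\kappa_n^d+F_n(\gamma s)\bigr)
-\int g(\kappa_n^d+\kappa)\,\PP_{i\Gamma}(d\kappa).
\]
Weak convergence is uniform over the translates of $g$. So
Theorem~\ref{th:weak} gives, for each $p\in L^1(\mathbb R)$,
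\be\label{small}
\lim_{\gamma\to0}\limsup_{K\to\infty}\frac1{N(K)}\sum_{k_n\le K}
\Bigl|\int g_n\,p\,ds\Bigr|=0 .
\ee

We expand the mean square of $N(K)^{-1}\sum_ng_n(S_n)$ as a sum over pairs
$n,m$. By Weyl's law, all but a fraction $O(\delta)$ of the pairs have
$x_n$, $x_m$ and $|x_n-x_m|$ at least $\delta$. For these pairs the linear
maps $(s_1,s_2)\mapsto(S_n,S_m)$ lie in a compact set of invertible
matrices. The joint densities of $(S_n,S_m)$ thus lie in a compact subset of
$L^1(\mathbb R^2)$, independent of $K$ and $\gamma$. They can be
approximated within $\delta$ by combinations, with bounded coefficients, of
finitely many fixed products $p_i(s)p_j(s')$. Each product contributes zero
in the double limit, by Eq.~(\ref{small}). Since $\delta$ is arbitrary, we
arrive at the convolution formula for a single sample.

\begin{theorem}\label{th:sample}
Under the assumptions of Sec.~\ref{sec:general}, let the barrier be given by
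Eq.~(\ref{rib}), and let $\mathbb E$ be the average over $(s_1,s_2)$. For
every bounded Lipschitz $g$, the total rescaled curvatures $\kappa_n$ of the
odd levels satisfy
\[
\lim_{\gamma\to0}\ \limsup_{K\to\infty}\ \mathbb E\,
\biggl|\frac1{N(K)}\sum_{k_n\le K}\Bigl[g(\kappa_n)
-\frac1\pi\int\frac{\Gamma\,g(\kappa_n^d+\kappa)}{\kappa^2+\Gamma^2}\,
d\kappa\Bigr]\biggr|^2=0 .
\]
In particular, if $V=0$ the histogram converges in probability to the law
(\ref{main}) in this double limit.
\end{theorem}

We turn to the correlations between the two classes, for the massless
barrier $\alpha=2k\tau$. If $\Im z<0$, the resolvent $(z-\hat
H_{2k\tau})^{-1}$ is analytic in $\tau$ and bounded by $1/|\Im z|$ for
$\Im\tau\ge0$. Its average over $\PP_{\tau_0}$ is therefore its value at
$\tau_0$. By Stieltjes inversion, the averaged spectral measure of a vector
$v$ has the density
\be\label{specav}
\frac1\pi\,\Im\bigl(v,(E-\hat H_{2k\tau_0})^{-1}v\bigr).
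\ee
Sum this over the Neumann eigenfunctions $\phi_j$. The averaged density of
even levels at energy $E$ is then $\rho(\sqrt E,k\tau_0/\sqrt E)$, where
\[
\rho(k,\tau)=\frac1\pi\sum_j\Im\bigl(\phi_j,G(k,\tau)\phi_j\bigr).
\]
We claim that $\rho(k,\tau)\to|\Omega|/4\pi$ as $k\to\infty$, with
$|\Omega|$ the area of $\Omega$.

For $|k_j-k|>D$, apply Eq.~(\ref{absorb}) to the function
$G\phi_j-\phi_j/(k^2-k_j^2)$, which is annihilated by $P$. This gives
$\|G\phi_j\|_\Sigma\le C\|\phi_j\|_\Sigma/|k^2-k_j^2|$. We also have the
pointwise bound $\sum_{|k_j-l|\le1}\phi_j^2\le C(1+l)$ \cite{Weyl}. By
Eq.~(\ref{optical}), these terms contribute at most $C/D$.

For $|k_j-k|\le D$ we use Eq.~(\ref{key}) with $b=1$ and $\omega=k-k_j$.
Closed geodesics have measure zero. Ivrii's two-term Weyl law \cite{Ivrii}
thus shows that an interval of fixed length $l$ at bounded distance from $k$
contains $l|\Omega|k/2\pi+o(k)$ of the $k_j$. The contribution of these
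terms therefore tends to
\[
\frac{|\Omega|}{4\pi^2}\int_{-D}^D d\omega\ \Re\int_0^\infty
e^{-i\omega t}\langle W_t\rangle\,dt .
\]
The function $\langle W_t\rangle$ is continuous and equals $1$ at $t=0$. It
is a diagonal matrix element of the contraction semigroup $g\mapsto
W_t\,g\circ\Phi^t$ on $L^2(Z)$. Hence the $\omega$-integrand is non-negative
and has total integral $\pi$. Letting $D\to\infty$ proves the claim.

Since $\rho$ is positive and harmonic in $\tau$, the convergence is locally
uniform. Let $N_{\cal I}(\tau)$ count the even levels in an interval ${\cal
I}\subset[k^2-k,k^2+k]$. We have shown that the Poisson integrals of the
positive measures $N_{\cal I}(\tau)\,d\tau/|{\cal I}|$ tend to the constant
$|\Omega|/4\pi$. By uniqueness of the Herglotz representation, the measures
converge vaguely to this multiple of $d\tau$.

\begin{theorem}\label{th:pair}
Under the assumptions of Sec.~\ref{sec:general}, let $\alpha=2k\tau$ and
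$\veps=0$, and let $p$ be a continuous probability density of compact
support. For any intervals ${\cal I}\subset[k^2-k,k^2+k]$ of positive
length, however short,
\[
\lim_{k\to\infty}\frac1{|{\cal I}|}\int N_{\cal I}(\tau)\,p(\tau)\,d\tau
=\frac{|\Omega|}{4\pi}.
\]
\end{theorem}

Taking $k=k_n$, we see that on average the even levels are neither repelled
nor attracted by any high odd level. This is the two-point consequence of
the independence assumed in \cite{EF}. It does not assert independence of
all higher statistics.

The same formulas give the size of the matrix elements. Take $v=b\phi_n$,
$E=k_n^2$ and $\tau_0=i\gamma$ in Eq.~(\ref{specav}), and divide by $\rho$.
The ratio is the mean square of the element of $b$ between an odd level and
an even level crossing it. For $n\in{\cal S}$ it is asymptotic to $2\,\Im
f(i\gamma)/(|\Omega|k_n)$. As $\gamma\to0$ this becomes $2\Gamma$ divided by
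the Heisenberg time $|\Omega|k_n$, which is the prediction of Feingold and
Peres and of Wilkinson \cite{FP}, here at zero energy difference.

Theorem~\ref{th:sample} also bears on the peak and the tail discussed in
\cite{EF}, whatever the numbers $\kappa_n^d$ may be. Up to errors vanishing
in probability in the double limit, an interval of length $l$ contains at
most a fraction $\frac2\pi\arctan(l/2\Gamma)$ of the $\kappa_n$. The peak of
the histogram is thus at most $1/\pi\Gamma$, and the fraction with
$|\kappa_n|>x$ is at least $\frac2\pi\arctan(\Gamma/x)$. The
$|\kappa|^{-3}$ tail of the orthogonal ensemble is excluded by any non-zero
odd part of the potential. If the $\kappa_n^d$ follow the Zakrzewski--Delande
law, which remains a conjecture, the theorem gives exactly the distribution
found in \cite{EF} for real symmetric matrices.

In conclusion, the Cauchy--Lorentz law and the convolution structure of the
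two-block model hold on a fixed negatively curved surface with a mirror
symmetry, once one or two barrier parameters are allowed to vary. The order
of limits matters in our proof: the barrier is weak for the rays, but strong
on the scale of the level spacing. Extending the method to three dimensions
or to Euclidean billiards would require, above all, a substitute for
Eq.~(\ref{djn}).

%************************************************************
\end{document}
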